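# Full-Size Three-Tier Clos Networks Are Optimal for Oblivious Routing with High-Radix Switches

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many datacenter topologies have been proposed as cheaper replacements for the folded Clos, and linear programs can compute the best oblivious routing on any one of them. This paper optimizes over the topology as well. We consider networks of $r$-port switches with equal-capacity links and single-homed servers. One fixed multipath routing must carry every traffic matrix in which each server sends and receives at most a fraction $\theta$ of its line rate. For $r\ge 32$, we prove that a network with $N\ge r^3/(2+2\theta)$ servers needs at least $2\theta N$ switch-to-switch links, with equality only for full-size three-tier Clos networks. In particular, no topology obliviously serves the $r^3/4$ servers of a fat-tree at full rate with fewer than its $5r^2/4$ switches. An analogous result holds for two tiers when $r\ge5$. For more tiers and for server-centric designs, we prove bounds that match the full-rate fat-tree as $r$ grows with the number of tiers fixed. Finally, at full rate and $N=\Theta(r^{9/4})$, a network with adaptive routing can use asymptotically a quarter fewer switch-to-switch links than any network with oblivious routing.**

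## I. Introduction

Large datacenters are commonly built as folded-Clos networks [2], [3]. Jellyfish [4], Xpander [5], Slim Fly [6], and server-centric designs such as BCube [7] offer alternatives to this family. To be as simple to operate as a Clos, an alternative needs oblivious routing, whose traffic splits are fixed before the traffic is known.

For a given topology, the best oblivious routing is found by a linear program [9]. The work in [8] uses symmetry to solve the problem on large networks. Chitavisutthivong, So-In, and Supittayapornpong [1] combine the two ideas and compress the resulting forwarding rules. These methods evaluate one candidate at a time, so they leave their motivating question open: *Can any topology, with its best oblivious routing, give the guarantee of a Clos network with less equipment?*

The throughput bounds in [10], [11] charge each unit of traffic for a shortest path. They hold for adaptive routing too, so they do not measure the cost of being oblivious. Valiant load balancing (VLB) [12] sends traffic through intermediate nodes chosen independently of the source and the destination. With optimized weights, it is within a factor of two of optimal [9], but that factor is too coarse to compare topologies.

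The closest results are lower bounds specific to oblivious routing. Valiant [13] shows that doubling route lengths is essentially unavoidable on networks of near-minimal diameter. Amir et al. [14] determine the latency of oblivious reconfigurable networks, at each throughput, up to a constant factor. Keslassy et al. [15] optimize the interconnect when nodes have no port limit. To our knowledge, no earlier result shows that a three-tier Clos is optimal among all topologies built from the same switches.

This paper proves such a result. We first extract from an arbitrary oblivious routing a family of paths that lead from all sources to common hubs. We then count ports. Saving links requires very short paths, and the wiring that creates them destroys more two-link paths than the saving can pay for.

Our contributions are as follows. All of them assume equal link capacities and worst-case hose traffic.

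- For single-homed servers and every oversubscription ratio at which they exist, full-size three-tier Clos networks minimize both links and switches when $r\ge32$, and they are the only minimizers (Theorem 2). The same holds for two tiers when $r\ge5$ (Theorem 1).
- We give approximate bounds for other sizes, more tiers, and server-centric designs (Theorem 3). We also show that adaptive routing can beat these bounds (Theorem 4).
- On every node-transitive network with equal node capacities, uniform VLB with suitably chosen paths is an optimal oblivious routing (Theorem 5).

Section II gives the model, and Section III constructs the hub paths. Section IV proves exact optimality. Section V treats other sizes and routing models, and Section VI treats structured topologies. Section VII concludes.

## II. System Model

### A. Network model

A network is a connected multigraph without loops, with node set $\mathcal V$ and link set $\mathcal L$. Each link has capacity one in each direction. Node $x$ has $d_x$ links. The sum $\sum_{x\sim y}$ runs over the links at $y$, with $x$ denoting the other end, so parallel links are counted separately.

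In a *switch network*, the nodes are switches with $r$ ports. Switch $x$ has $s_x$ servers, each attached by one cable that is not counted in $\mathcal L$. Thus $s_x+d_x\le r$. There are $N=\sum_x s_x$ servers, and any number of switches may have none. The network uses $N+2|\mathcal L|$ switch ports, so it has at least $(N+2|\mathcal L|)/r$ switches.

### B. Traffic model

We use the hose model of [1]. Node $x$ has capacity $H_x\ge0$, and $W=\sum_xH_x$. Nodes of positive capacity are *terminals*. The set $\mathcal T$ consists of the nonnegative matrices $[t^{uv}]$ on the terminals with zero diagonal and

$$\sum_v t^{uv}\le H_u,\qquad \sum_u t^{uv}\le H_v .$$

In a switch network, each server may send and receive at rate $\theta\in(0,1]$. Hence $H_x=\theta s_x$ and $W=\theta N$. The oversubscription ratio is $1/\theta$.

### C. Routing model

Fix an orientation of each link $e$. An oblivious routing assigns a unit flow to every ordered pair $(u,v)$ of distinct terminals, with shares $f^{uv}_{e+},f^{uv}_{e-}\ge0$ on the two directions of $e$. It is *feasible* if

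$$\sum_{u,v}t^{uv}f^{uv}_{e\pm}\le1\qquad\forall e\in\mathcal L,\ \forall t\in\mathcal T. \tag{1}$$

There is no limit on path lengths, splitting, or table sizes. A switch network with a feasible routing *supports rate $\theta$ obliviously*.

Giving each pair of servers its own routing adds no power. Averaging those routings over the servers of two switches yields (1), because $t^{uv}$ can be spread equally over the $s_us_v$ server pairs.

If $N\ge2r$, the servers of any one switch can all send to other switches at once. Feasibility then gives $\theta s_x\le d_x\le r-s_x$, so

$$s_x\le \frac r{1+\theta}. \tag{2}$$

### D. Clos networks

**Definition 1.** *A full-size $\ell$-tier Clos network has links only between consecutive tiers and satisfies the following conditions.*

1. *Each first-tier switch, called a leaf, has $r/(1+\theta)$ servers and $\theta r/(1+\theta)$ links up. No other switch has servers.*
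2. *Each switch in tiers $2,\dots,\ell-1$ has $r/2$ links down and $r/2$ links up.*
3. *Each switch in tier $\ell$, called a core, has $r$ links down.*
4. *Each leaf has exactly one upward path to each core.*

The usual folded-Clos wiring gives such a network whenever $r/2$ and $r/(1+\theta)$ are integers. The fat-tree of [2] is the case $\ell=3$, $\theta=1$. The network has

$$N_\ell=\frac{2r}{1+\theta}\Big(\frac r2\Big)^{\ell-1}$$

servers and $(\ell-1)\theta N_\ell$ links, and it uses every port.

Splitting every commodity equally among the cores is feasible. Indeed, each link lies on $(r/2)^{\ell-2}$ leaf-to-core paths, and each such path carries at most $(r/2)^{2-\ell}$ in each direction.

## III. Hub Paths of an Oblivious Routing

This section shows that every feasible routing contains a structure resembling VLB, except that some hubs may have negative weight. The proof averages routes over an intermediate terminal, as in VLB, and then subtracts a median on each link. The second step is a fractional counterpart of the pyramidal cost used for single-path virtual private network design in [16], [17].

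A vector $g\in\mathbb R^{\mathcal L}$ is viewed as a net flow, and $\operatorname{div}g$ is its net outflow at each node. We write $\mathbf 1_u$ for the indicator of node $u$, and $\mu^+,\mu^-\ge0$ for the positive and negative parts of $\mu$.

**Lemma 1.** *If a feasible routing exists, there are weights $\mu\in\mathbb R^{\mathcal V}$ with sum one and a net flow $g^u$ for each terminal $u$ such that*

$$\operatorname{div}g^u=\mathbf 1_u-\mu,\qquad \sum_uH_u|g^u_e|\le1\quad\forall e\in\mathcal L. \tag{3}$$

*Proof:* Let $\phi^{uv}_e=f^{uv}_{e+}-f^{uv}_{e-}$ and $\phi^{uu}=0$. Define

$$\gamma^u=\frac1{2W}\sum_vH_v(\phi^{uv}-\phi^{vu}).$$

Then $\operatorname{div}\gamma^u=\mathbf 1_u-H/W$. Let $\kappa_e$ be a median of the numbers $\gamma^u_e$ under the weights $H_u$. Put $g^u=\gamma^u-\kappa$ and $\mu=H/W+\operatorname{div}\kappa$. The weights $\mu$ sum to one, and the divergence condition holds.

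Fix a link $e$. Set $\alpha_u=\operatorname{sign}(g^u_e)$ when $g^u_e\neq0$. Since $\kappa_e$ is a median, the remaining $\alpha_u$ can be chosen in $[-1,1]$ so that $\sum_uH_u\alpha_u=0$. Consider the symmetric matrix

$$t^{uv}=H_uH_v|\alpha_u-\alpha_v|/W .$$

The inequality $|\alpha_u-\alpha_v|\le1-\alpha_u\alpha_v$ shows that row $u$ sums to at most $H_u$. Hence $t\in\mathcal T$, and (1) gives

$$\begin{aligned}\sum_uH_u|g^u_e|&=\sum_uH_u\alpha_u\gamma^u_e=\frac1{2W}\sum_{u,v}H_uH_v(\alpha_u-\alpha_v)\phi^{uv}_e\\&\le\frac12\sum_{u,v}t^{uv}\big(f^{uv}_{e+}+f^{uv}_{e-}\big)\le1.\qquad\blacksquare\end{aligned}$$

**Lemma 2.** *Given (3), each terminal $u$ has a family of weighted simple paths, each called primary or auxiliary, with the following properties.*

1. *The primary paths of $u$ start at $u$ and have total weight $H_u$. Those with no link have weight $o_u=H_u\min(1,\mu_u^+)$.*
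2. *The auxiliary paths of $u$ have at least one link. Those starting at $x$ have total weight $H_u\mu_x^-$.*
3. *The paths of $u$ that end at $x$, of both kinds, have total weight $H_u\mu_x^+$.*
4. *Over all terminals, the paths using any one link have total weight at most one.*

*Proof:* The flow $g^u$ moves the supply $\mathbf 1_u+\mu^-$ to the demand $\mu^+$. Match $\min(1,\mu_u^+)$ units at $u$ by a path with no link. The remaining supply and demand lie on disjoint sets of nodes.

Decompose $g^u$ into simple paths from supply to demand, discarding cycles. The weight originating in $\mathbf 1_u$ is primary, and the rest is auxiliary. Multiply all weights by $H_u$. Property 4 follows from (3). ■

Set $o_x=0$ for nonterminals. Let $F_0,F_1,F_2$ be the total weights of primary paths with zero, one, and two links, and let $F_3$ be the weight of all longer primary paths. Let $K$ be the total auxiliary weight. Then

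$$F_0+F_1+F_2+F_3=W,\qquad W\sum_x\mu_x^+=W+K. \tag{4}$$

## IV. Exact Optimality of Clos Networks

### A. Two tiers

The two-tier case shows the mechanism in its simplest form. A hub with its own servers saves their paths, but it has fewer ports with which to reach the others.

**Theorem 1.** *Let $r\ge5$ and $0<\theta\le1$. If a switch network with $N\ge N_2=r^2/(1+\theta)$ servers supports rate $\theta$ obliviously, then $|\mathcal L|\ge\theta N$. Equality holds if and only if it is a full-size two-tier Clos network.*

*Proof:* We have $N>2r$, so (2) gives $H_x\le W/r$. Summing property 4 of Lemma 2 over the links gives

$$|\mathcal L|\ge F_1+2(F_2+F_3)+K=W-F_0+(F_2+F_3+K).$$

The terminals at distance at least two from $x$ have total capacity at least

$$W-H_x-d_xW/r\ \ge\ s_xW/r-H_x=(N/r-1)H_x .$$

Their paths into $x$ are auxiliary or have at least two links. Multiplying by $\mu_x^+$ and summing over $x$ gives $F_2+F_3+K\ge(N/r-1)F_0$. Therefore

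$$|\mathcal L|\ge W+(N/r-2)F_0\ge W.$$

Equality forces $F_0=F_2=F_3=K=0$ and saturates every link. Each switch with $\mu_x>0$ then has no servers and is adjacent to every switch with servers. So at most $r$ switches have servers. By (2), there are exactly $r$, and each has $r/(1+\theta)$ servers.

Every link carries a one-link primary path, so it joins one of these switches to a hub. This is Definition 1 with $\ell=2$. The converse was shown in Section II-D. ■

### B. Counting ports for three tiers

For the rest of this section, let $r\ge32$ and $N\ge N_3=r^3/(2+2\theta)$. Assume that the switch network supports rate $\theta$ obliviously, and fix the paths of Lemma 2.

A hub-by-hub argument no longer suffices, since an individual switch can have mean distance below two from the terminals. We therefore account for all switches together.

Let $m_x$ be the weight of the two-link primary paths whose middle node is $x$. Define

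$$a_x=s_x+H_x,\qquad b_x=W\mu_x^+,\qquad c_x=b_x-2o_x,$$

$$w_x=d_x-H_x-c_x-2m_x,\qquad w=\sum_xw_x,\qquad Y=K+w-2F_3 .$$

The lower bound on $N$ and inequality (2) give

$$\frac{H_x}W\le\frac{2a_x}{r^3}\le\frac2{r^2},\qquad o_x\le\frac{H_xb_x}W\le\frac{2b_x}{r^2}. \tag{5}$$

In particular, $c_x\ge0$.

**Lemma 3.** *Every $w_x$ is nonnegative, $Y\ge2(K+F_3)$, and*

$$2|\mathcal L|-4W=Y-2F_1-4F_0. \tag{6}$$

*Proof:* Consider the paths with at least one link. Those starting at $x$ have weight $H_x-o_x+W\mu_x^-$, and those ending at $x$ have weight $b_x-o_x$. Each uses one link at $x$, while a path through $x$ uses two.

By property 4, $w_x$ is therefore at least $W\mu_x^-$ plus twice the weight of the primary paths of length at least three that pass through $x$. Each such path has at least two interior nodes. Hence $w\ge K+4F_3$, which gives the bound on $Y$.

Finally, (4) gives

$$2|\mathcal L|=\sum_xd_x=W+(W+K-2F_0)+2F_2+w .$$

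Substituting $F_2=W-F_0-F_1-F_3$ proves (6). ■

By (6), a network can beat the Clos only through paths with at most one link. To bound their weight, define

$$p_y=\frac{a_y+c_y}r,\quad P_y=\frac1r\sum_{x\sim y}p_x,\quad M_y=\frac{2m_y}r,\quad D_y=\frac{d_y}r,\quad \sigma_y=\frac{s_y}r .$$

Here $p_y$ is the fraction of its ports that $y$ devotes to being a leaf or a hub. The fraction $M_y$ is devoted to relaying two-link paths. From $w_y\ge0$ and $s_y+d_y\le r$, we obtain

$$p_y+M_y\le1,\qquad 0\le P_y\le D_y\le1-\sigma_y. \tag{7}$$

Two nonnegative quantities measure the departure from a Clos network:

$$Q=\sum_yp_yP_y=\frac2r\sum_{\{x,y\}\in\mathcal L}p_xp_y,\qquad R=\sum_xd_xo_x .$$

**Lemma 4.** *The paths with at most two links satisfy*

$$F_0\le\frac R{16}+\frac Y{62},\qquad F_1\le Q+\frac R{256},\qquad M_y\le P_y^2-\frac7{4r}\sum_{x\sim y}o_x\quad\forall y .$$

*Proof:* We first bound $F_0=\sum_xo_x$. Switches with $d_x\ge16$ contribute at most $R/16$.

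If $d_x\le15$, at most $1+15r$ switches lie within distance two of $x$. By (5), the other terminals hold a fraction of $W$ that is at least

$$\frac2{r^2}\Big(\frac{r^2}2-15r-1\Big)\ge31\cdot\frac2{r^2}.$$

Their paths into $x$ thus have weight at least $31\cdot2b_x/r^2\ge31o_x$. Each of these paths is auxiliary or has at least three links. So the switches with $d_x\le15$ contribute at most $(K+F_3)/31\le Y/62$.

Next, the paths of terminal $u$ that end at $x$ have weight

$$\frac{H_ub_x}W=\frac{H_u(c_x+2o_x)}W\le\frac{2a_uc_x}{r^3}+\frac{4o_x}{r^2}.$$

Sum this over both directions of every link, and use $a_uc_x+a_xc_u\le r^2p_up_x$. The result is $F_1\le Q+4R/r^2\le Q+R/256$.

Finally, a two-link path through $y$ uses two distinct links at $y$. Therefore

$$\begin{aligned}m_y&\le\frac1W\Big(\sum_{u\sim y}H_u\Big)\Big(\sum_{x\sim y}b_x\Big)-\sum_{x\sim y}\frac{H_xb_x}W\\&\le\frac1W\Big(\sum_{u\sim y}H_u\Big)\Big(\sum_{x\sim y}c_x\Big)-\Big(1-\frac4r\Big)\sum_{x\sim y}o_x .\end{aligned}$$

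The second line uses $b_x=c_x+2o_x$, inequality (5), and $\sum_{u\sim y}H_u\le2W/r$. By (5) and the arithmetic-geometric mean inequality,

$$\frac1W\Big(\sum_{u\sim y}H_u\Big)\Big(\sum_{x\sim y}c_x\Big)\le\frac2{r^3}\Big(\sum_{x\sim y}a_x\Big)\Big(\sum_{x\sim y}c_x\Big)\le\frac r2P_y^2. \tag{8}$$

Multiplying by $2/r$ and using $1-4/r\ge7/8$ proves the last claim. ■

### C. The cost of short paths

The next lemma shows that $Q$ and $R$ must be paid for.

**Lemma 5.** $\;9Q+\tfrac78R\le3Y+2F_1$.

*Proof:* Let $\zeta_y=P_y-(1+\sigma_y)M_y$ and $Z=r\sum_y\zeta_y$. We show that $Z$ lies between the two sides.

For the upper bound, write $h=H_x+c_x$ and $v=2m_x+w_x$. Then $d_x=h+v$ and $rp_x=s_x+h$, so

$$rp_xd_x=h(s_x+d_x)+s_xv\le rh+s_xv .$$

Since $r\sum_yP_y=\sum_xp_xd_x$, it follows that

$$\begin{aligned}Z&\le\sum_x\big[H_x+c_x+\sigma_x(2m_x+w_x)-2m_x(1+\sigma_x)\big]\\&\le2W+K-2F_0-2F_2+w\\&=Y+4F_3+2F_1\ \le\ 3Y+2F_1 .\end{aligned}$$

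For the lower bound, we estimate $\zeta_y$ in two ways. First, (7) gives $1+\sigma_y\le1/D_y$, and the Cauchy-Schwarz inequality gives $P_y^2/D_y\le\frac1r\sum_{x\sim y}p_x^2$. With Lemma 4, these imply

$$\zeta_y\ge\frac1r\sum_{x\sim y}p_x(1-p_x)+\frac7{4r}\sum_{x\sim y}o_x .$$

Summing over $y$ and using $D_x\ge P_x$ yields

$$\sum_y\zeta_y\ge\sum_yP_y\,p_y(1-p_y)+\frac{7R}{4r}. \tag{9}$$

Second, let $\xi_y=\sqrt{1-p_y}$ and $\omega=\min(P_y,\xi_y)$. Lemma 4 and (7) give $M_y\le\omega^2\le P_y\omega$ and $1+\sigma_y\le2-P_y\le2-\omega$. Hence

$$\zeta_y\ge P_y(1-\omega)^2\ge P_y(1-\xi_y)^2=P_y\,p_y\,\frac{1-\xi_y}{1+\xi_y}. \tag{10}$$

The function $(1-\xi)/(1+\xi)$ is convex on $[0,1]$, and its tangent at $\xi=1/2$ is $(7-8\xi)/9$. Thus

$$\xi^2+\frac{1-\xi}{1+\xi}\ge\Big(\xi-\frac49\Big)^2+\frac{47}{81}>\frac9{16}.$$

Averaging (9) with the sum of (10) over $y$ gives $Z\ge\frac{9r}{32}Q+\frac78R\ge9Q+\frac78R$. ■

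### D. Three tiers

**Theorem 2.** *Let $r\ge32$ and $0<\theta\le1$. If a switch network with $N\ge N_3=r^3/(2+2\theta)$ servers supports rate $\theta$ obliviously, then it has at least $2\theta N$ links and at least $(1+4\theta)N/r$ switches. Equality holds in either bound if and only if it is a full-size three-tier Clos network.*

*Proof:* Suppose that $|\mathcal L|\le2W$. By (6) and Lemma 4,

$$Y\le2F_1+4F_0\le2F_1+\frac R4+\frac{2Y}{31},$$

so $Y\le\frac{31}{29}(2F_1+R/4)$. Lemmas 5 and 4 now give

$$9Q+0.875R\le3Y+2F_1\le8.5F_1+0.81R\le8.5Q+0.85R .$$

Hence $Q=R=0$, and so $F_1=F_0=Y=0$. Lemma 3 then gives $K=F_3=w=0$ and $|\mathcal L|=2W$. This proves the link bound.

It remains to identify the network. Since $Q=0$, every link has an end $y$ with $p_y=0$. At any such switch, $w_y=0$ gives $d_y=2m_y$. Therefore

$$0<D_y=M_y\le P_y^2\le D_y^2 .$$

It follows that $D_y=P_y=M_y=1$, and both inequalities in (8) are tight. The first gives $N=N_3$. The second gives

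$$\sum_{x\sim y}a_x=\sum_{x\sim y}c_x=r^2/2. \tag{11}$$

Also, $P_y=1$ means that every neighbor of $y$ has $p_x=1$.

Every link thus joins a switch with $p=0$ to a switch with $p=1$. Since $o_x=0$, no switch has both $a_x>0$ and $c_x>0$. There are consequently three types of switches.

- If $a_x=r$, the switch has $r/(1+\theta)$ servers and $\theta r/(1+\theta)$ links. Call it a leaf. There are $r^2/2$ leaves.
- If $c_x=r$, the switch has no servers and $r$ links. Call it a core.
- If $p_x=0$, then by (11) it has $r/2$ links to leaves and $r/2$ links to cores.

All paths are primary and have two links, and every leaf sends positive weight to every core. A core has exactly $r\cdot r/2$ two-link paths to leaves, so it has exactly one to each leaf. This is Definition 1 with $\ell=3$.

The switch bound follows from the port count $N+2|\mathcal L|$, and equality in it forces $|\mathcal L|=2W$. Section II-D shows that the Clos attains both bounds. ■

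Theorem 2 compares the Clos with all wirings, all placements of servers, and all oblivious routings. For example, serving 65,536 servers at full rate with 64-port switches takes 5,120 switches, and only a Clos network achieves this number. Any larger network needs strictly more than five switch ports per server.

## V. Other Sizes and Routing Models

### A. A bound for general sizes

The next bound is approximate, but it covers more tiers. It also covers server-centric networks, in which servers are nodes that may have several links and may forward traffic. Forbidding some nodes to forward, as in [1], only removes routings, so the bound still applies.

**Theorem 3.** *Let $r\ge3$, and let $k\ge2$ be an integer. Then $|\mathcal L|\ge\theta N(k-\varepsilon)$ in each of the following cases, provided that $\varepsilon\le1$.*

1. *A switch network supports rate $\theta$ obliviously, and $\varepsilon=(r+2)r^{k-1}/((1+\theta)N)$.*
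2. *A network of maximum degree at most $r$, with $N$ terminals of capacity $\theta$, has a feasible oblivious routing, and $\varepsilon=(r+2)r^{k-2}/N$.*

*Proof:* Let $\beta_j$ be the largest fraction of $W$ within distance $j$ of a node, and let $\beta=\sum_{j<k}\beta_j$. By Lemma 2 and (4), primary paths with at most $j$ links have weight at most $\beta_j(W+K)$. Hence

$$|\mathcal L|\ge K+\sum_{j=0}^{k-1}\big(W-\beta_j(W+K)\big)=W(k-\beta)+K(1-\beta).$$

It suffices to show that $\beta\le\varepsilon$.

A ball of radius $j\ge1$ has at most $1+\sum_{i<j}r(r-1)^i\le r^j+1$ nodes. By induction on $k$, the ball sizes for radii $0,\dots,k-1$ sum to at most $(r+2)r^{k-2}$. This proves the second case. In the first case, $\varepsilon\le1$ implies $N\ge2r$, and (2) bounds the number of servers per node. ■

At $N=N_\ell$ and $k=\ell-1$, the first case has $\varepsilon=2^{\ell-2}(r+2)/r^2$. Thus, for any fixed number of tiers, the possible saving over the Clos vanishes as $r$ grows. At $r=64$, it is below 2.2% of the links for four tiers and below 3.3% for five.

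In the second case, $\mathcal L$ includes the server cables, and the full-rate $\ell$-tier fat-tree has $\ell N$ cables in total. Taking $k=\ell$ gives $\varepsilon=2^{\ell-1}(r+2)/r^2$. At $r=64$ and $\ell=3$, no server-centric design saves 2.2% of the cables.

Theorem 2 does not extend verbatim to every number of tiers. Consider the incidence graph of a generalized hexagon of order 9 [20], a type of graph studied for interconnects in [21]. It is bipartite and 10-regular, with girth 12 and 66,430 nodes on each side. Nodes on opposite sides are at distance at most five.

Attach two servers to each switch on one side, and use VLB over the other side with shortest paths. By regularity and girth, every link lies on equally many of these paths. Since $|\mathcal L|=5N$, the routing is feasible at full rate. With $r=12$, this network has the same number of links per server as the six-tier Clos, but it serves 132,860 servers instead of 93,312.

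### B. Adaptive routing

A network supports rate $\theta$ *adaptively* if each $t\in\mathcal T$ can be carried by a multicommodity flow that may depend on $t$. We show that Theorem 3 fails in this model. The construction is a higher-dimensional version of the polarity graphs used in [21].

**Theorem 4.** *Fix $\epsilon\in(0,1)$. For infinitely many $r$, a switch network with $N=\Theta(r^{9/4})$ servers and at most $(3/2+3\epsilon+o(1))N$ links supports rate one adaptively. Every switch network with the same $r$ and $N$ that supports rate one obliviously has at least $(2-o(1))N$ links.*

*Proof:* The second claim is Theorem 3 with $k=2$.

For the first, let $q\to\infty$ through prime powers. The switches are the $n\sim q^5$ one-dimensional subspaces of $\mathbb F_q^6$. Let $A_{xy}=1$ if $x$ and $y$ are orthogonal, and $A_{xy}=0$ otherwise. Off-diagonal ones are links, and diagonal ones are steps that need no link.

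Each row of $A$ has $d\sim q^4$ ones, and any two distinct rows share $\lambda\sim q^3$ ones. So $A^2=(d-\lambda)I+\lambda J$, where $J$ is the all-ones matrix. Consequently, $B=A-(d/n)J$ has operator norm at most $\sqrt d$. Give each switch $s=\lfloor d/(3+6\epsilon)\rfloor$ servers, and let $r=d+s$. The claimed sizes follow.

By Birkhoff's theorem, it suffices to route $s$ units from each $u$ to $\pi(u)$ for a permutation $\pi$. Let $\Pi$ be its matrix, and put

$$G=A\Pi A=(d^2/n)J+B\Pi B.$$

If $A_{xy}=1$, then $G_{xy}$ counts the walks $u,x,y,\pi(u)$. Call $(x,y)$ *heavy* if $G_{xy}>(1+\epsilon)d^2/n$. A heavy pair satisfies

$$G_{xy}\le\frac{2n}{\epsilon^2d^2}\,(G_{xy}-d^2/n)^2.$$

Since $\|B\Pi B\|_F^2\le nd^2$, at most $2n^2/\epsilon^2$ of these walks have a heavy middle step.

Each $u$ has at least $\lambda d$ three-step walks to $\pi(u)$. Call $u$ *bad* if more than $\epsilon\lambda d$ of them have a heavy middle step. There are at most $2n^2/(\epsilon^3\lambda d)=o(d)$ bad switches.

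For every other $u$, send $s/(\lambda d)$ on each walk $u,x,y,\pi(u)$ such that $(x,y)$ is not heavy, $x\ne\pi(u)$, and $y\ne u$. At most $\lambda$ of these walks share a first step or a last step, and the last two conditions exclude at most $2d$ walks. So the unsent fraction $\rho_u$ lies in $[0,\epsilon+o(1)]$. For bad $u$, let $\rho_u=1$.

Send the remaining traffic through a uniformly random switch. Reach it and leave it through uniformly random common neighbors, omitting a leg whose ends coincide.

Measure the load on one direction of a link in units of $s/d$, and note that $n\lambda\sim d^2$.

- First steps contribute at most $1+\epsilon+o(1)$, and so do last steps.
- Middle steps of three-step walks contribute at most $1+\epsilon+o(1)$.
- Each of the two inner steps of the remaining traffic contributes at most $\epsilon+o(1)$. This is because any $d$ of the numbers $\rho_u$ have average at most $\epsilon+o(1)$.

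The total load is at most $(3+5\epsilon+o(1))s/d$, which is at most one for large $q$. ■

At this scale, a flat topology does have a worst-case cost advantage over the Clos. No oblivious routing, on any topology, can realize that advantage.

## VI. Applications to Structured Topologies

### A. Node-transitive networks

VLB is known to be optimal on tori under hose traffic [18], [19]. Combining Lemma 1 with the automorphism averaging of [1], [8] extends this to every node-transitive network.

**Theorem 5.** *Suppose that the automorphisms of a network act transitively on its $n$ nodes, and that every node has capacity $H$. A feasible oblivious routing exists if and only if the uniform traffic of $2H/n$ per ordered pair can be routed. In that case, VLB with a uniform intermediate node, using the paths of that routing, is feasible.*

*Proof:* Suppose that a feasible routing exists. Average the flows and weights of Lemma 1 over all automorphisms. Convexity preserves (3), and transitivity makes $\mu$ uniform.

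Lemma 2 then gives paths of weight $H/n$ from every node to every node, with total weight at most one per link. Using each path once in each direction routes the uniform traffic.

Conversely, uniform VLB converts any $t\in\mathcal T$ into traffic of at most $H/n$ per ordered pair in each of its two phases. ■

For these networks, the optimal oblivious throughput is exactly half the throughput under uniform traffic, whether or not a cut is the bottleneck.

### B. Negative weights in BCube

Our lower bounds could not have been obtained by simply assuming that the routing is VLB. Consider BCube with five levels of 4-port switches and capacity 5 at each of its 1,024 servers, so that $W=|\mathcal L|$. The mean distance to the servers is 7 from a switch and 7.5 from a server. Every choice of VLB weights therefore has congestion at least 7.

Instead, spread weight 2 uniformly over the switches and weight $-1$ uniformly over the servers. The weights beyond distances $0,\dots,9$ from a server $u$, multiplied by 1,024, are

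$$1025,\ 1017,\ 1032,\ 936,\ 1026,\ 594,\ 864,\ 0,\ 405,\ -243 .$$

Sending these net weights evenly between consecutive distance layers defines $g^u$. By symmetry, every link has $\sum_uH_u|g^u_e|=7142/1024\approx6.9746$. Routing each commodity $(u,v)$ along $g^u-g^v$ loads neither direction of a link by more than this. The value agrees with the optimum of 6.97 computed for this network in Table I of [1].

## VII. Conclusion

Under oblivious routing and worst-case hose traffic, with equal link capacities and single-homed servers, full-size Clos networks are the only cheapest designs at their sizes. We proved this for two tiers when $r\ge5$ and for three tiers when $r\ge32$. For a fixed larger number of tiers, any saving vanishes as the radix grows.

We have not determined the exact optimum for three tiers with $r<32$, for four or more tiers, or for intermediate sizes. Whether adaptive routing can beat the fat-tree at exactly $r^3/4$ servers is also left open.
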